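# Hierarchy of Feature Unlearning: A Sharp Speed Limit for Two-Layer Networks with General Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imai, Nishiyama and Imaizumi showed that a wide two-layer network with constant second-layer initialization can lose its alignment with a single-index teacher at a polynomial rate, ending at the best linear predictor. We study how far this picture extends to other initializations. We first prove a speed limit that holds for every initial law: a network that beats all polynomials of degree $L-1$ cannot lose its alignment faster than $\tau^{-1/p}$, for an explicit integer $p\ge 2L+1$. We then attain this bound for every $L$, with initializations under which all neurons unlearn while the network retains the first $L$ Hermite components of the teacher. Finally, we construct a non-polynomial teacher that is learned exactly while all alignments tend to zero, more slowly than any prescribed rate. Hence feature unlearning implies neither a return to the lazy regime nor a power law.

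## 1 Introduction

**Background.** In *feature unlearning*, the first layer of a network aligns with a teacher direction and later loses that alignment (Montanari and Urbani, 2025). Imai, Nishiyama and Imaizumi (2026), cited below as INI, study it for large-batch online SGD. They start all second-layer weights at one value, which reduces training to a planar ODE. In a singular limit of this ODE, the alignment decays like $\tau^{-1/3}$ or a slower explicit power. Only the linear part of the teacher survives, which INI interpret as the lazy regime.

**Motivation.** With a single initial value, all neurons have the same alignment. Can a less symmetric network unlearn faster? And must it give up the nonlinear part of the teacher?

**Approach.** We keep the model and algorithm of INI and allow a general law for the second layer. We treat the limiting ODE as a gradient flow for a moment problem, without a fast-slow ansatz or a singular limit.

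**Results and implications.** The answer to both questions is no. The rates of INI form the first level of an infinite hierarchy, in which retaining more of the teacher forces slower unlearning.

**Key novelty.**

- *Speed limit.* A lower bound on the alignment holds for all initial laws, including Gaussian ones (Theorem 2).
- *Sharpness at every order.* The bound is attained from zero initial alignment, on an open set of laws with $L$ values (Theorem 3). Fewer values do not suffice (Proposition 4).
- *Infinite order.* Changing an arbitrarily small fraction of a constant initialization allows exact learning of a suitable non-polynomial teacher, with arbitrarily slow unlearning (Theorem 5).

### 1.1 Notation

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $H_k$ for the monic Hermite polynomials. Positive constants $c,C$ may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

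## 2 Setup

### 2.1 Online supervised learning

The input is $x\sim\mathcal N(0,I_d)$, and the label is $\sigma_\star(\langle u_\star,x\rangle)$ plus independent Gaussian noise. The student is $m^{-1}\sum_{i\le m}a_i\sigma(\langle u_i,x\rangle)$, where $u_\star$ and the $u_i$ are unit vectors.

Each iteration draws a fresh batch of size $n_b$, takes a gradient step of size $\gamma$ on half the mean squared error, and renormalizes the $u_i$. This is the algorithm of INI with $u_i=w_i/\sqrt d$. We let $d\to\infty$ with $n_b/d\to\delta\in(0,\infty)$, and then let $m\to\infty$.

### 2.2 Conditions

**Assumption 1 (Regularity).** The functions $\sigma=\sum_{k\ge1}c_kH_k$ and $\sigma_\star=\sum_{k\ge1}c_{\star,k}H_k$ are $C^2$. They and their first two derivatives have finite Gaussian moments of all orders.

**Assumption 2 (Initialization).** The $u_i$ start independent and uniform on the sphere. The empirical law of the initial $a_i$ converges to a law $P$ with finite second moment.

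Both assumptions hold throughout. Put
$$\lambda_k=k!\,c_k^2,\qquad \beta_k=k!\,c_kc_{\star,k},\qquad \ell_L=\tfrac12\sum_{k>L}k!\,c_{\star,k}^2,$$
and $\mu_k=c_{\star,k}/c_k$ when $c_k\ne0$. Assumption 1 gives $\sum_k k^2(\lambda_k+|\beta_k|)<\infty$. The number $\ell_L$ is the excess test loss of the best polynomial of degree $L$.

## 3 Preparation: Reduction to a moment flow

### 3.1 ODE of macroscopic variables

Let $(a_\tau,R_\tau)$ be the second-layer weight and the alignment of a random neuron. Define
$$M_k=\mathbb E[aR^k],\qquad b_k=\beta_k-\lambda_kM_k,\qquad F(z)=\sum_{k\ge1}b_kz^k. \tag{1}$$
The dynamics is
$$\dot a=F(R),\qquad \dot R=a(1-R^2)F'(R),\qquad a_0\sim P,\quad R_0=0. \tag{2}$$
This is the mean-field system of Berthier, Montanari and Zhou (2024). For $P=\delta_{\bar a}$ it is the ODE of INI. The excess test loss and its dissipation are
$$\mathcal L=\tfrac12\sum_k k!\,(c_{\star,k}-c_kM_k)^2,\qquad D:=-\dot{\mathcal L}=\mathbb E\big[F(R)^2+a^2(1-R^2)F'(R)^2\big]. \tag{3}$$

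Thus $\mathcal L\le\ell_0$ and $\int_0^\infty D\le\ell_0$. By Cauchy–Schwarz, the $b_k$ are bounded, and so are $F$ and $F'$ on $[-1,1]$. For bounded $P$, system (2) is locally Lipschitz in $L^\infty$ and therefore has a unique global solution. For unbounded $P$, we consider any solution with $\|a_\tau\|_2$ locally bounded.

### 3.2 Validation of ODE

**Proposition 1.** Suppose the initial $a_i$ are uniformly bounded, and fix $\tau$. At step $\lfloor m\tau/\gamma\rfloor$, the empirical law of $(a_i,\langle u_i,u_\star\rangle)$ converges to the law of $(a_\tau,R_\tau)$, and the excess test loss converges to $\mathcal L(\tau)$, both in probability.

The proof is in Appendix B. All later results concern (2).

## 4 Feature unlearning as a shrinking finite difference

**Definition 1 (Order of unlearning).** A solution *unlearns* if $R$ is not identically zero and $\|R_\tau\|_\infty\to0$. It unlearns *at order $L$* if also $\mathcal L(\infty)=\ell_L<\ell_{L-1}$.

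The unlearning in INI has order one. The following heuristic suggests higher orders. Take $L$ groups of neurons with alignments of size $\rho$ and weights of size $\rho^{-L}$, alternating in sign. They form a finite difference that can match $M_1,\dots,M_L$ to the teacher, leaving $M_{L+1}\asymp\rho$. If this moment has the wrong sign, it costs a loss of order $\rho\asymp|a|^{-1/L}$. Gradient flow then increases $|a|$ at speed $|a|^{-1-1/L}$, which gives $\rho\asymp\tau^{-1/(2L+1)}$.

We prove that training can build this configuration from $R_0=0$, and that no other mechanism is faster.

## 5 Theoretical grounding

### 5.1 Speed limit of feature unlearning

**Assumption 3 (Degree of activation).** For a given $L\ge1$, we have $c_1\cdots c_L\ne0$, and $c_k\neq0$ for some $k>L$.

With $\min\emptyset=\infty$, define
$$k_0=\min\{k>L:\beta_k\ne0\},\qquad k_1=\min\{k>L:c_k\ne0\},\qquad p=\min\{k_0+L,\,2k_1\}.$$
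Then $p\ge2L+1$, with equality when $\beta_{L+1}\neq0$.

**Theorem 2 (Speed limit).** Under Assumption 3, for every initial law $P$,
$$\mathcal L(\infty)<\ell_{L-1}\quad\Longrightarrow\quad\limsup_{\tau\to\infty}\ \tau^{1/p}\,\|R_\tau\|_{2p}>0 .$$

For $L=1$, the hypothesis holds whenever $\beta_1\ne0$ and $P\ne\delta_0$, because then $D(0)>0$. The exponents are then exactly those in the scaling law of INI, so no initialization improves them.

### 5.2 Scaling law at every order

**Assumption 4 (Signs).** We have $\beta_1,\dots,\beta_L>0$, and one of the following holds:

- (i) $k_0+L>2k_1$;
- (ii) $k_0+L\le2k_1$ and $\beta_{k_0}<0$.

**Theorem 3 (Sharpness).** Under Assumptions 3 and 4, there is a nonempty open set of $L$-point laws $P=\sum_{i\le L}\pi_i\delta_{\bar a_i}$ for which every neuron satisfies, as $\tau\to\infty$,
$$R_\tau\asymp\tau^{-1/p},\qquad |a_\tau|\asymp\tau^{L/p},\qquad \mathcal L(\tau)-\ell_L\asymp\tau^{-(p-2L)/p}.$$

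For example, $\sigma=H_1+H_2+H_3+H_4$ gives the following rates.

| Teacher $\sigma_\star$ | Order | Alignment | Limiting predictor |
|---|---|---|---|
| $H_1-H_2$ | 1 (as in INI) | $\tau^{-1/3}$ | $H_1$ |
| $H_1+H_2-H_3$ | 2 | $\tau^{-1/5}$ | $H_1+H_2$ |
| $H_1+H_2$ | 2 | $\tau^{-1/6}$ | the teacher |
| $H_1+H_2+H_3-H_4$ | 3 | $\tau^{-1/7}$ | $H_1+H_2+H_3$ |

**Proposition 4 (Number of initial values).** If $P$ is supported on $n$ points, $c_1\cdots c_n\neq0$, and the solution unlearns, then $\mathcal L(\infty)\ge\ell_n$.

The linear limit in INI therefore reflects the choice $n=1$.

### 5.3 Unlearning of infinite order

**Theorem 5 (Exact learning without a scaling law).** Suppose $c_k\ne0$ for all $k$. Let $\varepsilon\in(0,1)$, and let $\psi:[0,\infty)\to(0,1]$ decrease to zero. There are a non-polynomial link $\sigma_\star$ and a bounded law $P$, with an atom of mass $1-\varepsilon$, such that
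$$\mathcal L(\tau)\to0,\qquad \|R_\tau\|_\infty\to0,\qquad \limsup_{\tau\to\infty}\frac{\mathbb E|R_\tau|}{\psi(\tau)}=\infty .$$

## 6 Conclusion

Vanishing alignment is compatible with retaining any number of Hermite components, and that number determines the fastest possible decay. As in INI, the long-time limit is taken after the limits in dimension and width. The laws in Theorems 3 and 5 are specially constructed. For Gaussian $P$ we claim only the lower bound.

## Appendix A. Related works

### A.1 Feature learning and unlearning

The closest work is INI, which motivates our question and supplies the exponents for $L=1$. Montanari and Urbani (2025) identified unlearning through dynamical mean-field theory.

Berthier, Montanari and Zhou (2024) derived (2) and proposed degree-by-degree learning when the second layer is trained much faster than the first. Gerbelot and Mourrat (2026) prove the constant and linear stages and analyze the onset of the quadratic one. Moniri et al. (2024) obtain polynomial features from one large gradient step. In these three works an external parameter produces the hierarchy. Our rates describe one fixed trajectory as $\tau\to\infty$.

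### A.2 Gradient flows that diverge

Producing polynomials from finite differences of neurons is classical (Pinkus, 1999). Martinelli et al. (2025) observe trained neurons merging into such differences. Kranz et al. (2025) prove divergence for polynomial targets when the initial loss is small. Lau (2026) proves $t^{1/3}$ growth of output weights in a bottleneck network, with convergence to the linear least-squares fit. I know of no earlier lower bound valid for all initial laws, or of matching examples of every order.

Our proofs use standard facts on divided differences (de Boor, 2005). Obtaining rates from a gradient inequality is the method of Łojasiewicz. The inequality we need is proved directly.

## Appendix B. Proof of validation of ODE

The reduction follows Berthier, Montanari and Zhou. Let $S(z)=\sum\beta_kz^k$, $Y(z)=\sum\lambda_kz^k$, $R_i=\langle u_i,u_\star\rangle$ and $Q_{il}=\langle u_i,u_l\rangle$. Stop the process if some $|a_i|$ exceeds its a priori bound for (2) by one. To first order in $\gamma/m$, a step adds $\gamma/m$ times the drifts
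$$S(R_i)-\frac1m\sum_la_lY(Q_{il}),\qquad a_i(I_d-u_iu_i^\top)\Big(S'(R_i)u_\star-\frac1m\sum_la_lY'(Q_{il})u_l\Big)$$
to $a_i$ and $u_i$, together with centered noise.

Given the past, the noise in $a_i$ has variance $O(1/n_b)$. So does the component of the vector noise $\xi_i$ along any fixed unit vector, and $\mathbb E|\xi_i|^4=O(1)$. Hence, in the updates of $a_i,R_i,Q_{il}$, the terms linear in the noise vanish as $d\to\infty$. The second-order terms sum to $O(m^{-1}+m^{-2}\max_i\sum_t|\xi_i^t|^2)$. This tends to zero in probability by Markov's inequality and a union bound.

For $i\neq l$, the drift of $U_{il}=Q_{il}-R_iR_l$ is $O(\max_{j\ne k}|U_{jk}|+1/m)$. Gronwall's inequality gives $\max_{i\ne l}|U_{il}|\to0$. Substituting $Q_{il}=R_iR_l$ turns the updates into an Euler scheme for (2), and the test loss into (3), up to vanishing errors. A second use of Gronwall's inequality gives convergence and removes the stopping. ∎

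## Appendix C. Proof of Theorem 2

We first record two facts that are also used later. Let $V(\tau)=\max_{t\le\tau}\|a_t\|_2$. Since $\|\dot a\|_2^2\le D$,
$$V(\tau)=O(\sqrt\tau),\qquad V(2\tau)\le V(\tau)+\sqrt{\tau\,(\mathcal L(\tau)-\mathcal L(\infty))}. \tag{4}$$
Expanding (3) gives
$$E:=\mathcal L-\ell_L=\sum_{k\le L}\frac{b_k^2}{2\lambda_k}+\sum_{k>L}\Big(\frac{\lambda_k}2M_k^2-\beta_kM_k\Big). \tag{5}$$
Write $b=(b_1,\dots,b_L)$. Suppose, for a contradiction, that $\rho:=\|R_\tau\|_{2p}=o(\tau^{-1/p})$.

**Step 1: the high moments vanish.** For $j\le p$ and $k\ge j$, Cauchy–Schwarz and $|R|\le1$ give $|M_k|\le V\rho^j$. Since $p/2\le k_1\le p-L\le k_0$, (4) implies
$$\sup_{k\ge k_1}|M_k|\to0,\qquad \Gamma:=V\rho^{p-L}+V^2\rho^{2k_1}\to0 .$$
Moreover, $|b_kM_l|\le(|\beta_k|+\lambda_k)\Gamma$ for $l\ge k>L$, and the last sum in (5) is $O(\Gamma)$.

The moments $M_1,\dots,M_L$ are bounded because the loss is bounded. If $M_L\to0$ along a sequence of times, then (5) gives $\mathcal L(\infty)\ge\ell_L+\beta_L^2/(2\lambda_L)=\ell_{L-1}$. Hence $|M_L|\ge c$ for large $\tau$.

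**Step 2: the dissipation controls $b$.** For $1\le j\le k_1$, put
$$y_j=\sum_{k\le L}kb_k(M_{k+j-1}-M_{k+j+1}).$$
Then $\mathbb E[a(1-R^2)R^jF'(R)]=y_j+O(\Gamma)$, so $|y|\le C(\sqrt D+\Gamma)$.

We claim that $|b|\le C|y|$ for large $\tau$. Otherwise $|y|/|b|\to0$ along a sequence of times tending to infinity. Let $Z=\max_{k<k_1}|M_k|\ge c$. After passing to a subsequence, $b/|b|\to\hat b\neq0$ and $M_k/Z\to\hat M_k$, with $\hat M_k=0$ for $k\ge k_1$.

The last index $n$ with $\hat M_n\ne0$ satisfies $n\ge L$. Indeed, if $Z$ is bounded then $\hat M_L\neq0$, and if $Z$ is unbounded then $\hat M_1=\dots=\hat M_L=0$. Let $k$ be the first index with $\hat b_k\ne0$, and take $j=n-k+1$. Then $y_j/(Z|b|)\to k\hat b_k\hat M_n\ne0$. This contradiction proves the claim.

**Step 3: the second layer grows too slowly.** We now have $-C\Gamma\le E\le C(D+\Gamma)$. Since $E$ decreases and $\liminf D=0$, it decreases to zero. Integrating $\dot E\le-cE+\Gamma$ over $[\tau/2,\tau]$ gives
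$$\tau E(\tau)\le C\tau e^{-c\tau/2}+C\tau\sup_{[\tau/2,\tau]}\Gamma=o(1)\,\big(1+V(\tau)\tau^{L/p}+V(\tau)^2\big).$$
By (4), $V(2\tau)\le(1+o(1))V(\tau)+o(\tau^{L/p})$. As $2^{L/p}>1$, iteration gives $V(\tau)=o(\tau^{L/p})$. Then $|M_L|\le V\rho^L\to0$, contradicting Step 1. ∎

## Appendix D. Proof of Theorem 3 and Proposition 4

After some algebra, we find a trapping region in which the rates hold. We then show that training enters it.

### D.1 Interpolation identities

Neurons with the same initial weight move together. A *configuration* consists of $n$ such groups, with masses $\pi_i$, alignments $s_i$ (the *nodes*) and weights $w_i=\pi_ia_i$. Then $M_k=\sum_iw_is_i^k$, $\partial_{s_i}\mathcal L=-w_iF'(s_i)$, and
$$D=\sum_i\pi_iF(s_i)^2+\sum_i\pi_i^{-1}(1-s_i^2)\,w_i^2F'(s_i)^2 .$$

Assume $\rho:=\max|s_i|\le1/4$. Define $\Pi(z)=\prod_i(z-s_i)$ and $\Lambda[f]=\sum_iw_is_if(s_i)$, so that $\Lambda[z^{k-1}]=M_k$. Put
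$$\nu_j=\Lambda\Big[\prod_{l<j}(z-s_l)\Big],\qquad N_i=\Lambda\Big[\prod_{l\ne i}(z-s_l)\Big]=w_is_i\Pi'(s_i).$$
Note that $N_n=\nu_n$.

Let $f[s_1,\dots,s_j]$ denote a divided difference. For $f=z^{k-1}$ it equals $h_{k-j}(s_1,\dots,s_j)$, the sum of all monomials of degree $k-j$. This sum has at most $2^k$ terms. Newton's interpolation formula gives
$$\Lambda[f]=\sum_{j\le n}\nu_j\,f[s_1,\dots,s_j],\qquad M_k=\sum_{j\le n}\nu_j\,h_{k-j}(s_1,\dots,s_j). \tag{6}$$
If $M_1,\dots,M_n$ are bounded, it follows that
$$\nu_j=M_j+O(\rho),\quad N_i=M_n+O(\rho),\quad M_k=M_nh_{k-n}(s)+O(2^k\rho^{k-n+1})\ \ (k>n). \tag{7}$$
When $c_1\cdots c_n\ne0$, a bounded loss bounds these $n$ moments. Therefore
$$\mathcal L=\ell_n+\sum_{k\le n}\frac{b_k^2}{2\lambda_k}+O(\rho). \tag{8}$$
Letting $\rho\to0$ proves Proposition 4.

For distinct nodes, Lagrange interpolation gives $F'=I-g\Pi$, where
$$I(z)=\sum_i\frac{F'(s_i)}{\Pi'(s_i)}\prod_{l\ne i}(z-s_l),\qquad g(z)=-\sum_{l>n}l\,b_l\,h_{l-1-n}(s,z). \tag{9}$$
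Comparing coefficients of $z^{k-1}$ yields
$$|b_k|\le C\max_i\Big|\frac{F'(s_i)}{\Pi'(s_i)}\Big|+C\sum_{l>n}l\,2^l|b_l|\,\rho^{l-k}\qquad(k\le n). \tag{10}$$
Finally, if $|N_i|\ge c$ for all $i$, then
$$\big|F'(s_i)/\Pi'(s_i)\big|=\big|s_iw_iF'(s_i)/N_i\big|\le C\rho\sqrt D. \tag{11}$$
Under the same condition, the nodes cannot collide or reach zero in finite time, because the $w_i$ grow at most linearly.

### D.2 The trapping region

Take $n=L$ and put $q=p-2L=\min\{k_0-L,\,2(k_1-L)\}$.

**Lemma 6.** There is $\theta>0$ such that every configuration with $0<s_L<\dots<s_1=\rho\le\theta$ and $E\le\theta$ satisfies
$$N_i\asymp1,\qquad E\asymp|b|^2+\rho^q,\qquad D\ge cE^{1+p/q}.$$
Only the last constant depends on the masses.

*Proof.* By (8), $M_k=\mu_k+O(\sqrt\theta)$ for $k\le L$, and these $\mu_k$ are positive. Hence $\nu_j\asymp1$ and $N_i\asymp1$. By (6), $c\rho^{k-L}\le M_k\le C2^k\rho^{k-L}$ for $k>L$.

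Consider the last sum in (5), and $g=\sum_{k>L}k(\lambda_kM_k-\beta_k)h_{k-1-L}(s,z)$ for $0\le z\le\rho$. The terms containing $\lambda_k$ are nonnegative. They total $\asymp\rho^{2(k_1-L)}$ in the first sum and $\asymp\rho^{2(k_1-L)-1}$ in the second. In case (i), the terms containing $\beta_k$ are of higher order. In case (ii), their totals are positive and of orders $\rho^{k_0-L}$ and $\rho^{k_0-L-1}$. In both cases,
$$E\asymp|b|^2+\rho^q,\qquad g\ge c\rho^{q-1}\ \text{ on }[0,\rho].$$

Some gap between consecutive points of $0,s_L,\dots,s_1$ has length at least $\rho/L$. On this gap $g\Pi$ has constant sign, and on its middle third $|\Pi|\ge(\rho/(3L))^L$. At both endpoints $|F|\le C\sqrt D$, since $F(0)=0$. Integrating $F'=I-g\Pi$ over the gap and using (11) gives $\rho^{L+q}\le C\sqrt D$.

By (10) and (11), $|b|\le C(\sqrt D+\rho^q)$. Since $2(L+q)=p+q$, we obtain $E\le C(D+D^{q/(p+q)})$. As $E\le\theta$, the last claim follows. ∎

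**Lemma 7.** There is $\theta'>0$, independent of the masses, with the following property. If $0<s_L<\dots<s_1<\theta$ and $E<\theta'$ at some time, then the rates of Theorem 3 hold.

*Proof.* Choose $\theta'\le\theta$ so that $E<\theta'$ forces $\rho\le\theta/2$ in Lemma 6. Since $E$ decreases and $N_i\asymp1$, the hypotheses persist for all time.

Integrating $\dot E\le-cE^{1+p/q}$ gives $E\le C\tau^{-q/p}$, hence $\rho\le C\tau^{-1/p}$. Summing (4) over dyadic times gives $|w_i|\le C\tau^{L/p}$. Now use
$$|w_i|\;s_i\prod_{l\ne i}|s_i-s_l|=N_i\asymp1 .$$
The first factor is $O(\tau^{L/p})$, and each of the other $L$ factors is $O(\tau^{-1/p})$. So every factor has exactly that order. Finally, $E\ge c\rho^q$. ∎

### D.3 Entering the trapping region

We choose the masses so that the groups leave zero one at a time. Rapidly increasing weights will keep the nodes apart.

Fix $0<\kappa\le\min\{\theta',\min_{k\le L}\lambda_k\mu_k^2/16\}$. For a large number $A$, let
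$$W=\{w\in\mathbb R^L:\ \tfrac12A4^{Li}\le(-1)^{i-1}w_i\le2A4^{Li}\},$$
$$K_j=\{s\in\mathbb R^j:\ s_1\le\tfrac14,\ \ s_i\ge2s_{i+1}\ (i<j),\ \ s_j\ge0\}.$$
Let $\Phi_j(w,s)$ be the loss of the first $j$ groups alone.

**Lemma 8.** Let $A$ be large, $1\le j\le L$, $w\in W$, $s\in K_j$ and $\Phi_j\le\ell_{j-1}+\kappa$. With constants independent of $A$:

- (a) $s_1\le CA^{-1/L}$, and $s_i>2s_{i+1}$ for $i<j$.
- (b) $\Phi_j-\ell_j\le C(|\nabla_s\Phi_j|^2+A^{-1/L})$.
- (c) If $\Phi_j\le\ell_j+\kappa$, then $s_j>0$. If also $j<L$ and $\nabla_s\Phi_j=0$, then $w_{j+1}F'(0)>0$.

*Proof.* We apply Section D.1 with $n=j$.

(a) We have $cA\rho^j\le N_1\le C$, which bounds $s_1=\rho$. For $j\ge2$, there is $c_0>0$ with
$$\max(M_{j-1},M_j)\ge c_0 .$$
Otherwise (8) would give $\Phi_j\ge\ell_{j-2}-O(c_0+\rho)>\ell_{j-1}+\kappa$.

For $i<j$, put $Q(z)=\prod_{l\ne i,i+1}(z-s_l)$, $X=|w_is_iQ(s_i)|$ and $Y=|w_{i+1}s_{i+1}Q(s_{i+1})|$. The alternating signs give
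$$N_i=(s_i-s_{i+1})X,\qquad N_{i+1}=(s_i-s_{i+1})Y,\qquad X-Y=\Lambda[Q]=M_{j-1}+O(\rho).$$
Suppose $s_i=2s_{i+1}$. Each factor of $|Q(s_{i+1})|$ is then at least a quarter of the corresponding factor of $|Q(s_i)|$. Since $|w_{i+1}|\ge4^{L-1}|w_i|$, we get $Y\ge2X$. Thus $M_{j-1}\le C\rho$. Also $N_{i+1}\ge2N_i$, so $M_j\le C\rho$ by (7). This contradicts the choice of $c_0$.

(b) We first show that $|w_i\Pi'(s_i)|\ge c$ for all $i\le j$. This is clear when $j=1$. For $i<j$, either $M_j\ge c_0$ and $N_i\ge c_0/2$, or $M_{j-1}\ge c_0$ and $N_i\ge(s_i-s_{i+1})(X-Y)\ge c_0s_i/4$. In both cases $N_i/s_i\ge c$. For $i=j$, use $|w_j|\ge|w_{j-1}|$ and $|\Pi'(s_j)|\ge|\Pi'(s_{j-1})|$.

Now (10) gives $|b_k|\le C(|\nabla_s\Phi_j|+\rho)$ for $k\le j$, and (8) proves (b).

(c) By (8), $M_j\ge\mu_j/2$. Hence $N_j>0$ and $s_j>0$. If the gradient vanishes, then $I=0$, and (9) gives
$$F'(0)=(-1)^js_1\cdots s_j\,\big((j+1)\beta_{j+1}+O(\rho)\big).$$
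This has the sign of $w_{j+1}$. ∎

*Proof of Theorem 3.* We choose $T$ large, then $A$ large, then $\epsilon$ small. Constants $c_A,C_A$ may depend on $T$ and $A$, but not on $\epsilon$. Take
$$\pi_i=\epsilon^{L-i}\pi_L,\qquad \bar a_i=(-1)^{i-1}A4^{Li}/\pi_i ,$$
with total mass one. The argument uses only $\pi_L\le1$.

Put $\tau_0=0$ and $\tau_j=T\pi_j$. Since $F$ and $F'$ are bounded, $w$ stays in $W$ up to time $T$. Likewise, $|s_i|\le C_A\epsilon$ on $[0,\tau_j]$ for $i>j$. We prove by induction that
$$(s_1,\dots,s_j)\in K_j\quad\text{and}\quad\mathcal L\le\ell_j+\kappa/2\quad\text{at time }\tau_j .$$
This holds for $j=0$. Assume it for $j-1$. When $j=1$, ignore the conditions on earlier nodes below.

*The force on group $j$ near zero.* Let $Z$ be the compact subset of $W\times K_{j-1}$ on which $\Phi_{j-1}\le\ell_{j-1}+\kappa$. On $Z$, we have $w_jF'(0)>0$ wherever $\nabla_s\Phi_{j-1}=0$. This is Lemma 8(c), or simply $w_1\beta_1>0$ when $j=1$. By compactness there is $\xi\in(0,1/4)$ such that
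$$\pi_j\dot s_j=w_j(1-s_j^2)F'(s_j)\ \ge\ c_A-C_A\sum_{i<j}(\partial_{s_i}\mathcal L)^2\ \ge\ c_A-2C_A\epsilon\pi_jD \tag{12}$$
whenever $(w,s_1,\dots,s_{j-1})\in Z$ and $|s_j|,\dots,|s_L|\le\xi$. Shrink $\xi$ so that $s_{j-1}>2\xi$ on $Z$, and so that $|\mathcal L-\Phi_{j-1}|\le\kappa/2$ on $W\times K_{j-1}\times[-\xi,\xi]^{L-j+1}$.

*Confinement.* At time $\tau_{j-1}$, the first $j$ nodes lie in $U=K_j\cup(K_{j-1}\times[-\xi,0])$. Until time $\tau_j$ they can leave $U$ only through the face $s_j=-\xi$. Indeed, the other defining inequalities are strict by Lemma 8, applied with $j-1$ when $|s_j|\le\xi$ and with $j$ when $s_j>\xi$.

On any time interval $[t',t]$ where $|s_j|\le\xi$, (12) and $\int D\le\ell_0$ give
$$s_j(t)-s_j(t')\ge c_A(t-t')/\pi_j-C_A\epsilon .$$
Each maximal such interval starts either at time $\tau_{j-1}$ or at $s_j=\xi$. So $s_j\ge-C_A\epsilon$ throughout, and the nodes stay in $U$. Since $\tau_{j-1}\le\pi_j/2$, the same bound gives $s_j>0$ on $[\pi_j,\tau_j]$.

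*Descent.* At some time in $[\pi_j,\tau_j]$ we have $\pi_jD\le\ell_0/(T-1)$. At that time $|\nabla_s\Phi_j|^2\le2\ell_0/(T-1)+C_A\epsilon$. Lemma 8(b) gives
$$\mathcal L\le\ell_j+\frac{C}{T-1}+CA^{-1/L}+C_A\epsilon\le\ell_j+\frac\kappa2 .$$
As the loss decreases, the induction is complete.

At time $\tau_L$, the hypotheses of Lemma 7 hold by Lemma 8(a) and (c). They are open conditions, so they also hold for all nearby $L$-point laws. ∎

## Appendix E. Proof of Theorem 5

Fix the masses $\pi_1=1-\varepsilon$ and $\pi_j=\varepsilon2^{1-j}$ for $j\ge2$. A group with initial weight zero stays at $(0,0)$ and has no effect.

*System $n$* has teacher coefficients $\mu_1,\dots,\mu_n>0$ and initial weights $\bar a_1,\dots,\bar a_n$, with all later ones zero. Call it *good* if eventually $s_1>\dots>s_n>0$, and if $s_1\to0$ and $\mathcal L\to0$. Appendix D with $L=1$ provides a good system 1.

**Lemma 9.** Let system $n$ be good. Take $\theta>0$ sufficiently small and then $T$ sufficiently large. There are arbitrarily small $\mu_{n+1}>0$ and $\bar a_{n+1}$ such that system $n+1$:

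- is good;
- satisfies $\max_j|s_j|\le\theta$ and $\mathcal L\le\theta^3$ on $[T,\infty)$;
- satisfies $s_1(t)>n\psi(t)$ at some time $t>T$.

*Proof.* We first add $\mu_{n+1}\in(0,\theta^2]$ and keep $\bar a_{n+1}=0$. We show that the $n$ active nodes then merge at a positive point. Afterwards we activate the new group.

**Step 1: states.** By (6), all moments are smooth functions of $x=(s_1,\dots,s_n,M_1,\dots,M_n)$, symmetric in the nodes. The same is true of $F$ and $\mathcal L$, and these functions remain defined when nodes coincide or vanish. Call $x$ an *$n$-state* if $\theta\ge s_1\ge\dots\ge s_n\ge0$. Put $f(z)=F(z)/z$ and
$$\phi(z)=f[s_1,\dots,s_n,z]=\sum_{k>n}b_k\,h_{k-1-n}(s,z).$$

Call a state *stationary* if $f=\Pi\phi$ and $\phi$ vanishes at every positive node. Any limit of configurations with $N_i\ge c$ and $D\to0$ is stationary. Indeed, by (11) the limit has $F'=-g\Pi$ and $F(s_i)=0$. So $F$ vanishes to order at least $r+1$ at each node of multiplicity $r$.

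Let $\mathcal X$ be the compact set of $n$-states with $\mathcal L\le\theta^3$. On $\mathcal X$ we have $\nu_j=\mu_j+O(\theta)>0$ and $N_i=\mu_n+O(\theta)$. By (6),
$$\nu_n\rho\le M_{n+1}\le C\theta^{3/2}, \tag{13}$$
so $\rho<\theta$. Hence a trajectory that enters $\mathcal X$ stays there. For small $\mu_{n+1}$, ours lies in $\mathcal X$ at time $T$, with $\mathcal L<\theta^3$.

If $\rho>0$, then $b_k=-\lambda_kM_k<0$ for $k\ge n+2$, so $\phi$ is strictly decreasing on $[0,\rho]$. Also $\phi=\beta_{n+1}+O(\rho)$ there. Therefore a stationary state in $\mathcal X$ has some number $e$ of nodes at zero, and the other $n-e$ at one point $\bar s\ge c\beta_{n+1}$. It satisfies $\phi(0)>0$, and so
$$(-1)^{n-e}b_{e+1}>0. \tag{14}$$
From now on, constants may depend on $\mu_{n+1}$.

**Step 2: the minimizer.** In the coordinates $(s,\nu)$, (6) gives
$$\partial_{\nu_j}\mathcal L=-f[s_1,\dots,s_j],\qquad \partial_{s_n}\mathcal L=-N_n\phi(s_n).$$
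The derivatives in $\nu$ vanish exactly when $f=\Pi\phi$. In that case symmetry gives $\partial_{s_i}\mathcal L=-N_i\phi(s_i)$ for all $i$. A minimizer of $\mathcal L$ on $\mathcal X$ is therefore stationary. It has $e=0$, since otherwise moving a zero node to the right would lower the loss.

Every stationary state with $e=0$ is a critical point of $\mathcal L$ as a function of $(\bar s,M_1,\dots,M_n)$. When $\mu_{n+1}=0$, this function has a positive definite Hessian at $(0,\mu_1,\dots,\mu_n)$, because the loss vanishes there and $\partial_{\bar s}M_{n+1}=n\mu_n\ne0$. For small $\theta$, it is thus strictly convex on a neighborhood containing all these states.

So exactly one stationary state $x^*\in\mathcal X$ has $e=0$, and it is the unique minimizer. Write $\mathcal L^*$ for its loss and $s^*$ for its node.

**Step 3: the trajectory converges to $x^*$.** We have $\int_\tau^{\tau+1}D\to0$ and $|\dot s|\le C\sqrt D$. Hence every limit point of $s(\tau)$ is the node vector of a stationary state. The limit set is connected and $\bar s$ is bounded below, so $e$ is the same for all limit points.

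Suppose $e\ge1$. Let $J$ index the $e$ nodes that tend to zero, and let $\rho_J$ be the largest of them. Since $N_i\ge c$, we have $|w_i|\to\infty$ for $i\in J$. We show that these weights are in fact bounded.

Factor $\Pi=\Pi_J\Pi_O$ according to the nodes inside and outside $J$. The polynomial $N(y)=\Lambda\big[(\Pi(z)-\Pi(y))/(z-y)\big]$ has bounded coefficients, and $N(s_i)=N_i$. Thus the moments of the groups in $J$,
$$M_k^J=\sum_{i\in J}w_is_i^k=\big(z^{k-1}N/\Pi_O\big)[s_i:i\in J],$$
are bounded for $k\le e$. Also $w_is_i\Pi_J'(s_i)=N_i/\Pi_O(s_i)$ has sign $(-1)^{n-e}$ and is bounded away from zero.

Apply (7), (10) and (11) to the nodes in $J$. They give $(-1)^{n-e}M_e^J\ge c$, and $|b_k|\le C\rho_J(\sqrt D+\rho_J)$ for $k<e$. Moreover, $\sum_kkb_kM_k^J=\sum_{i\in J}w_is_iF'(s_i)=O(\rho_J\sqrt D)$. Therefore
$$
\begin{aligned}
e\sum_{i\in J}w_iF(s_i)&=\sum_k(e-k)b_kM_k^J+O(\rho_J\sqrt D)\\
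&=-b_{e+1}M_e^J\sum_{i\in J}s_i+O(\rho_J\sqrt D+\rho_J^2).
\end{aligned}
$$
By (14) and compactness, $b_{e+1}M_e^J\ge c-C\sqrt D$ for large $\tau$. It follows that
$$\frac{d}{d\tau}\sum_{i\in J}\pi_ia_i^2=2\sum_{i\in J}w_iF(s_i)\le\rho_J\big(-c+C\sqrt D\big)\le C'D .$$
Since $D$ is integrable, these weights are bounded, a contradiction. So $e=0$, which gives $\mathcal L\to\mathcal L^*$ and $x(\tau)\to x^*$.

**Step 4: activating the new group.** Set $\bar a_{n+1}=(-1)^n\alpha$ with $\alpha>0$. Write $y=(-1)^na_{n+1}$ and $v=s_{n+1}$.

By uniqueness of $x^*$ and (14), there are $\zeta>0$ and $\xi\in(0,s^*/2)$ with the following property. Suppose the first $n$ groups form an $n$-state, the total loss is at most $\mathcal L^*+\zeta$, and $|y|+|v|\le\xi$. Then that state lies in $\mathcal X$, its nodes exceed $s^*/2$, and $(-1)^nF'\ge c$ on $[0,\xi]$.

If also $y,v>0$, then $\dot y\ge cv$ and $\dot v\ge cy/2$. So $y+v$ increases to $\xi$ in finite time, and meanwhile
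$$D\ge\pi_{n+1}(\dot y^2+\dot v^2)\ge c'\,\frac d{d\tau}(y+v)^2 .$$

Let $B(\tau)=(-1)^n\int_0^\tau b_1$ along the trajectory with $\alpha=0$. By Step 3, $B\to\infty$. Choose $t>T$ such that, on this trajectory,
$$B(t)>0,\qquad s_1(t)>n\psi(t),\qquad \mathcal L(t)<\mathcal L^*+\min\{\zeta,\,c'\xi^2/2\}.$$
Linearizing (2) in $\alpha$ gives $(y,v)(t)=\alpha(\cosh B(t),\sinh B(t))+o(\alpha)$. For small $\alpha$, the preceding paragraph therefore applies from time $t$. When $y+v$ reaches $\xi$, we have
$$s_1>\dots>s_{n+1}>0,\qquad \nu_{n+1}>0,\qquad \mathcal L=:\mathcal L'<\mathcal L^* .$$

**Step 5: unlearning resumes.** Let $\mathcal X'$ be the compact set of $(n+1)$-states with $\nu_{n+1}\ge0$ and $\mathcal L\le\mathcal L'$. If $\nu_{n+1}=0$, then by (6) the moments are those of an $n$-state, whose loss is at least $\mathcal L^*$. Hence $N_{n+1}=\nu_{n+1}\ge c$ on $\mathcal X'$. Moreover,
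$$N_i-N_{n+1}=(s_i-s_{n+1})\,\Lambda\Big[\prod_{l\ne i,\,n+1}(z-s_l)\Big]=(s_i-s_{n+1})\big(\mu_n+O(\theta)\big)\ge0,$$
and (13) still holds. So the trajectory stays in $\mathcal X'$, with distinct positive nodes.

Along a sequence of times with $D\to0$, it converges to a stationary $(n+1)$-state. There $\phi=-\sum_{k\ge n+2}\lambda_kM_kh_{k-2-n}(s,z)$. If $\rho>0$, then $\phi(\rho)<0$, contradicting stationarity. So $\rho=0$, which gives $\phi=0$, $F=0$ and zero loss.

By monotonicity $\mathcal L\to0$. Since $M_{n+2}\ge\nu_{n+1}\rho$, also $\rho\to0$. Thus system $n+1$ is good. The bounds on $[T,t]$ hold by continuity in $\alpha$, and those after $t$ hold by Steps 4 and 5. ∎

*Proof of Theorem 5.* Apply Lemma 9 repeatedly, with $\theta_n\le1/n$ and times $T_n<t_n<T_{n+1}$ tending to infinity. At stage $n$, choose the new parameters so small that:

- systems $n$ and $n+1$ differ by at most $2^{-n}\psi(T_n)$ on $[0,T_n]$, in every coordinate and in the loss;
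- $\mu_{n+1}c_{n+1}H_{n+1}(x)$ and its first two derivatives are bounded in absolute value by $2^{-n}e^{|x|}$.

Then $\sigma_\star=\sum_k\mu_kc_kH_k$ satisfies Assumption 1 and is not a polynomial. The trajectories converge locally uniformly to the solution of (2) for the bounded law $P=\sum_j\pi_j\delta_{\bar a_j}$.

On $[T_n,T_{n+1}]$, this solution is within $2^{-n}\psi(t_n)$ of system $n+1$. Hence $\|R_\tau\|_\infty$ and $\mathcal L(\tau)$ are at most $1/n+2^{-n}$ on that interval, while $\mathbb E|R_{t_n}|\ge(1-\varepsilon)(n-1)\psi(t_n)$. ∎
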